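\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\convD}{\stackrel{d}{\longrightarrow}}
\newcommand{\convP}{\stackrel{p}{\longrightarrow}}

\begin{document}

\title{Pairwise Minimax Regret Cannot Select an Estimator\\ of a Scalar Parameter in the Gaussian Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A consistent estimator of a scalar parameter can be combined with a more precise estimator whose bias is unrestricted. In the Gaussian limit of this problem, no combination uniformly lowers the mean-squared error (MSE). Combinations have therefore been defended on the ground that their maximum MSE gain exceeds their maximum MSE loss. We show that no estimator is best by that standard. For any $K\geq 1$, every estimator has a rival whose maximum gain is more than $K$ times its maximum loss. A finite sequence of such improvements, passing only through Bayes estimators, leads from any combination to any other with bounded MSE. Every monotone way of weighing the maximum gain against the maximum loss is cyclic, unless it never prefers a combination to the consistent estimator. Counting only the gain at zero bias restores transitivity, and we characterize the estimators that are then unbeaten. For a binary treatment decision, the original standard does have a unique winner, which ignores the more precise estimator.
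\end{abstract}

\section{Introduction}

We study how to choose among combinations of two estimators of a scalar $\beta_0$. One estimator, $\bh_C$, is consistent. The other, $\bh_E$, is efficient under an assumption $H_0$ and biased otherwise. Two-stage least squares and OLS form such a pair when $H_0$ is exogeneity. So do propensity score and strata fixed effects estimators, under suitable conditions, when $H_0$ is that the treatment effect is constant.

\medskip
Because $\beta_0$ is a scalar, no combination has a lower asymptotic mean-squared error (MSE) than $\bh_C$ at every local value of the bias. \cite{CD} propose a weaker standard, pairwise minimax regret: one estimator beats another if the most it can gain in MSE exceeds the most it can lose. They find numerically that the combination minimizing an estimate of the MSE, $\bh_{MSE}$, beats $\bh_C$, $\bh_E$ and a family of pre-test estimators. This raises the question of which estimator wins when all are allowed to compete. A winner would be a natural default, as it would require no prior, no bound on the bias and no tuning parameter.

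\medskip
We answer that question in the Gaussian limit in which the comparisons are made, with squared error and an unrestricted bias. There is no winner. This remains true if a challenger must gain $K$ times more than it loses, however large $K$ is. Nor does the standard isolate a group of good estimators. From any combination, one can reach any other combination with bounded MSE by a finite sequence of improvements, all intermediate estimators being Bayes, hence admissible among combinations. Starting from $\bh_C$, the number of steps needed is $\log M/\log(1+1/K)$ up to an additive constant, where $M$ is the normalized maximum risk of the destination.

\medskip
Weighing gains and losses differently does not help. Up to arbitrarily small errors, nonnegativity and the triangle inequality are the only restrictions on the maximum losses between finitely many admissible convex combinations of $\bh_C$ and $\bh_E$. It follows that any monotone criterion based on the maximum gain and loss either has cycles or never prefers another combination to $\bh_C$.

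\medskip
We then give two positive results, again in the Gaussian limit. First, the standard becomes transitive if only the gain under $H_0$ is counted. The unbeaten estimators are then exactly the posterior means under priors giving $H_0$ probability at least $1/(K+1)$. Second, suppose that the goal is to decide whether to implement a policy with net benefit $\beta_0$, and that gains and losses are measured in welfare. If the bias of $\bh_E$ is unrestricted, the rule ``implement when $\bh_C>0$'' beats every other rule, even when $\bh_C$ has a bounded asymptotic bias of its own. If instead $\bh_C$ is asymptotically unbiased and the bias of $\bh_E$ has a finite, positive bound, every rule is beaten.

\medskip
Uniform improvements are available for parameters of higher dimension \citep{hansen,CLS}. For a scalar, the trade-off between the risk under $H_0$ and the maximum risk goes back to \cite{HL} and \cite{bickel}. \cite{magnus} and \cite{AKS} measure regret against a fixed oracle, which gives a transitive ranking, and \cite{LBD} treat the bias through a sensitivity analysis. \cite{AKS} also report that risk-limited versions of their estimators beat $\bh_C$ in the sense of \cite{CD}. We do not dispute any of these pairwise comparisons. Our results concern what can be concluded from them.

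\medskip
It has been known since \cite{chernoff} that the minimax regret criterion of \cite{savage} depends on the menu, so that pairwise choices can cycle in suitably chosen payoff tables. Such examples do not say whether a given statistical problem has a winner, and indeed the answer differs between our two problems. Our negative results are counterparts, for risk functions of Bayes estimators, of the theorems of \cite{mcgarvey} and \cite{mckelvey} on majority voting. The idea of travelling along local cycles comes from that literature \citep{schofield}. The duality behind Theorem \ref{thm:nowinner} is of the type used by \cite{HL} and \cite{stein}, and we work with the marginal density of a Bayes rule as in \cite{brown}. We know of no earlier study of the existence of a winner, or of the structure of the cycles, in either problem.

\medskip
Section 2 contains the results on estimation, Section 3 the extensions, including treatment choice, and Section 4 the proofs.

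\section{Set up and main results}

We use the local asymptotic framework of \cite{CD}. Let $\widehat{s}$ be a standard error for $\bh_E-\bh_C$.

\begin{hyp}\label{hyp:setup} (Set-up)
\begin{enumerate}
\item For some $h\in\R$ and $0<\sigma_E^2<\sigma_C^2$,
$$\sqrt{n}\begin{pmatrix}\bh_C-\beta_0\\ \bh_E-\beta_0\end{pmatrix}\convD \mathcal{N}\left(\begin{pmatrix}0\\h\end{pmatrix},\Sigma\right),\qquad \Sigma=\begin{pmatrix}\sigma_C^2&\sigma_E^2\\ \sigma_E^2&\sigma_E^2\end{pmatrix}.$$
\item $\sqrt{n}\,\widehat{s}\convP s=(\sigma_C^2-\sigma_E^2)^{1/2}$.
\end{enumerate}
\end{hyp}

A combination subtracts from $\bh_E$ an estimate of its bias:
$$\bh_\delta=\bh_E-\widehat{s}\,\delta\left((\bh_E-\bh_C)/\widehat{s}\right).$$
The choices $\delta_C(x)=x$ and $\delta_E(x)=0$ give $\bh_C$ and $\bh_E$, while $\delta_{MSE}(x)=x^3/(1+x^2)$ gives an estimator asymptotically equivalent to $\bh_{MSE}$. Let $\theta=h/s$, and let $Z,Z'$ be independent standard normal variables. If $\delta$ is continuous almost everywhere, the continuous mapping theorem shows that $\sqrt{n}(\bh_\delta-\beta_0)$ converges in distribution to $\sigma_EZ'-s[\delta(\theta+Z)-\theta]$. The MSE of this limit is $\sigma_E^2+s^2R_\delta(\theta)$, where
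$$R_\delta(\theta)=E\left[(\delta(\theta+Z)-\theta)^2\right].$$

From now on we work with $R_\delta$. A \emph{rule} is a measurable $\delta$ whose risk $R_\delta(\theta)$ is finite for all $\theta$. Rules equal almost everywhere are identified. Let $M(\delta)=\sup_\theta R_\delta(\theta)$. The rule $\delta_C$ has constant risk 1, and every other rule has $M(\delta)>1$, by admissibility of $\delta_C$ \citep{blyth} and strict convexity of the loss.

\begin{definition} (Pairwise minimax regret)

The maximum gain and the maximum loss from using $\delta'$ in place of $\delta$ are
$$G(\delta',\delta)=\sup_{\theta\in\R}\left[R_\delta(\theta)-R_{\delta'}(\theta)\right],\qquad L(\delta',\delta)=\sup_{\theta\in\R}\left[R_{\delta'}(\theta)-R_{\delta}(\theta)\right].$$
For $K\geq1$, we write $\delta'\succ_K\delta$ if $G(\delta',\delta)>K\,L(\delta',\delta)$. A chain of length $N\geq 1$ is a sequence $\delta_0,\dots,\delta_N$ with $\delta_{i+1}\succ_K\delta_i$ for all $i<N$. It is a cycle if $\delta_N=\delta_0$.
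\end{definition}

The standard of \cite{CD} is $\succ_1$. Here is a simple cycle. Let
$$\delta_1(x)=\sgn(x)(|x|-0.8)_+,\qquad \delta_2(x)=x-\sgn(x)\min\{1,(|x|-a)_+\}.$$
The risk of the soft-thresholding rule $\delta_1$ increases with $|\theta|$, from about $0.231$ to $1.64$, so $\delta_1\succ_1\delta_C$. By Stein's identity, with $T=\theta+Z$,
$$R_{\delta_2}(\theta)=1-2P(a<|T|<a+1)+E\left[\min\{1,(|T|-a)_+^2\}\right].$$
This risk has supremum 2. For large $a$, it exceeds $0.23$ everywhere, is close to 1 on $|\theta|\leq a/2$, and is close to $0.575$ at $\theta=a$. Thus $\delta_2$ gains more than $1.06$ over $\delta_1$ and loses less than $0.77$, while $\delta_C$ gains 1 over $\delta_2$ and loses less than $0.77$.

\medskip
One could hope to remove such cycles by discarding unreasonable rules. Let $\phi$ and $\Phi$ be the standard normal density and cdf. For a finite nonzero measure $\mu$, let
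$$m_\mu(x)=\int\phi(x-\theta)\,d\mu(\theta),\qquad g_\mu=m_\mu'/m_\mu,\qquad \delta_\mu(x)=x+g_\mu(x).$$
We call $\delta_\mu$ a \emph{Bayes rule}. It is the posterior mean of $\theta$ under the prior $\mu/\mu(\R)$, and it is admissible. We call it a \emph{shrinkage rule} if, in addition, its risk is bounded and $\mu$ is symmetric and unimodal around 0, possibly with an atom at 0. In that case $m_\mu$ is symmetric and unimodal, and $\delta_\mu$ is odd and nondecreasing. Hence $0\leq\delta_\mu(x)/x\leq1$, and the estimator is a convex combination of $\bh_C$ and $\bh_E$. Theorem \ref{thm:universal} shows that this class is already as rich as it could be.

\begin{thm}\label{thm:universal} (Attainable gains and losses)
\begin{enumerate}
\item A real $N\times N$ matrix $(\ell_{ik})$ with zero diagonal is a limit of matrices $(L(\delta_i,\delta_k))$, with $\delta_1,\dots,\delta_N$ shrinkage rules, if and only if $0\leq\ell_{ik}\leq\ell_{ij}+\ell_{jk}$ for all $i,j,k$.
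\item For all $G_0<\infty$ and $L_0>0$, there are shrinkage rules $\delta_0,\dots,\delta_N=\delta_0$, $N\geq 2$, such that $G(\delta_{i+1},\delta_i)>G_0$ and $L(\delta_{i+1},\delta_i)<L_0$ for all $i<N$.
\item The relation $\succ_K$ has a cycle of length $N$ if and only if $N>K+1$, and it then has one made of shrinkage rules. Every finite tournament is the restriction of $\succ_1$ to some set of shrinkage rules.
\end{enumerate}
\end{thm}

Point 2 is an impossibility result. Consider any criterion that prefers $\delta'$ to $\delta$ when the pair $(G(\delta',\delta),L(\delta',\delta))$ lies in some set. Assume it is monotone, meaning that a pair stays in the set when the gain rises or the loss falls. This covers ratios, margins and caps on the loss. If the criterion prefers some $\delta\neq\delta_C$ to $\delta_C$, it accepts a finite gain together with a positive loss. By Point 2, it then cycles among shrinkage rules.

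\medskip
A cyclic relation may still have an unbeaten element. Theorem \ref{thm:nowinner} rules this out.

\begin{thm}\label{thm:nowinner} (Every rule is beaten)

Let $K\geq1$.
\begin{enumerate}
\item For every rule $\delta$ and every $\theta_0\in\R$, exactly one of the following holds:
\begin{enumerate}
\item $\delta$ is the Bayes rule of a prior giving probability at least $1/(K+1)$ to $\theta_0$;
\item some rule $\delta'$ satisfies $R_\delta(\theta_0)-R_{\delta'}(\theta_0)>K\,L(\delta',\delta)$.
\end{enumerate}
In case (b), $\delta'$ can be chosen so that it satisfies (a).
\item Let $\theta_1,\dots,\theta_J$ be distinct, with $J>K+1$. There is $c>0$, depending only on $K$ and these points, such that for every rule $\delta$, some Bayes rule $\delta'$ satisfies
$$\max_{j\leq J}\left[R_\delta(\theta_j)-R_{\delta'}(\theta_j)\right]\geq c+K\max\{0,L(\delta',\delta)\}.$$
In particular, $\delta'\succ_K\delta$.
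\end{enumerate}
\end{thm}

Point 1 explains the difficulty. To be unbeaten with $K=1$, a rule would have to act as if each value of the bias had probability at least one half. Point 2 adds that no sequence of rules is approximately unbeaten either, because the margin $c$ does not depend on $\delta$.

\medskip
When there is no winner, it is common to retain the alternatives that can be reached from all the others by a chain. Theorem \ref{thm:chain} shows that this retains every rule with bounded risk.

\begin{thm}\label{thm:chain} (Every rule with bounded risk can be reached)

Let $K\geq1$.
\begin{enumerate}
\item For every rule $\delta$, there is $C=C(\delta,K)$ such that every rule $\delta'$ with $M(\delta')<\infty$ is the end of a chain that starts at $\delta$ and has length
$$N\leq\frac{\log M(\delta')}{\log(1+1/K)}+C.$$
The intermediate rules can be taken to be Bayes rules with bounded risk. If $\delta=\delta_C$, they can be taken to be shrinkage rules.
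\item Every chain from $\delta_C$ to a rule $\delta'$ has length $N>\log M(\delta')/\log(1+1/K)$.
\end{enumerate}
\end{thm}

For instance, finitely many replacements, each gaining more than a thousand times what it loses, lead from $\bh_{MSE}$ back to $\bh_C$. Finitely many more lead to $\bh_C+100\,\widehat{s}$. With $K=1$, the maximum risk can nearly double at each improvement after a fixed number of initial steps. Our proofs do not give numerical values for $c$ and $C$.

\section{Extensions}

\subsection{Counting gains at selected values of the bias}

The relation $\succ_K$ gives no special role to $H_0$, although the plausibility of $H_0$ is the reason for using $\bh_E$. For a nonempty $S\subset\R$, write $\delta'\succ_K^S\delta$ if
$$\sup_{\theta\in S}\left[R_\delta(\theta)-R_{\delta'}(\theta)\right]>K\,L(\delta',\delta).$$
Losses are still counted everywhere.

\begin{prop}\label{prop:anchor}
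Let $K\geq1$.
\begin{enumerate}
\item A rule is unbeaten under $\succ_K^S$ if and only if it is the Bayes rule of a prior giving probability at least $1/(K+1)$ to each point of $S$. Such rules exist if and only if $S$ has at most $K+1$ points.
\item The relation $\succ_K^{\{0\}}$ is transitive, and every rule that is beaten under it is beaten by an unbeaten rule.
\end{enumerate}
\end{prop}

With $K=1$ and $S=\{0\}$, the standard thus leads to Bayesian model averaging with a prior probability of at least one half on $H_0$. The gain of about $0.53$ that \cite{CD} report for $\delta_{MSE}$ over $\delta_C$ is its gain at $\theta=0$, and their simulated maximum loss is $0.25$, so that comparison survives. The comparisons with $\bh_E$ and with their pre-test estimators do not, since these have a lower risk than $\delta_{MSE}$ at 0. Moreover, $\delta_{MSE}$ is itself beaten for every $K$: the equality $\delta_{MSE}=\delta_\mu$ would require $m_\mu(x)\propto(1+x^2)^{-1/2}$, which is not integrable.

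\subsection{Several efficient estimators and arbitrary combinations}

The absence of a winner is not due to the form of $\bh_\delta$. Suppose that there are $d-1\geq1$ possibly biased estimators. Write $\tau$ for the local value of $\beta_0$, so that in the limit we observe
$$X\sim\mathcal{N}\left((\tau,\tau+h_1,\dots,\tau+h_{d-1})',\Omega\right),$$
with $\Omega$ known and nonsingular. Allow any function of $X$ with everywhere finite MSE as an estimator of $\tau$, and take maximum gains and losses over $(\tau,h_1,\dots,h_{d-1})\in\R^d$.

\begin{prop}\label{prop:multi}
In this experiment, for every $K\geq1$, every estimator has a rival whose maximum gain is more than $K$ times its maximum loss.
\end{prop}

\subsection{Treatment choice}

\cite{CD} motivate the scalar case by the decision to implement a policy. We now apply their standard to that decision directly, in a Gaussian limit as in \cite{HP}. Let $\tau\in\R$ be the local net benefit of the policy. We observe
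$$(X_C,X_E)'\sim\mathcal{N}\left((\tau+b,\tau+h)',\Omega\right),\qquad |b|\leq B,\quad |h|\leq H,$$
where $\Omega$, $B\in[0,\infty)$ and $H\in[0,\infty]$ are known, and $X_C$ has positive variance. Assumption \ref{hyp:setup} corresponds to $B=0$ and $\Omega=\Sigma$. When $\bh_C$ converges more slowly than $\bh_E$, as in regression discontinuity designs, $b$ is its smoothing bias and $X_E$ has variance zero.

A \emph{treatment rule} is a measurable $p:\R^2\to[0,1]$, and its welfare is $\tau E[p(X_C,X_E)]$. Two treatment rules are identified if they agree almost surely at every parameter value. One \emph{beats} another if its maximum welfare gain over $(\tau,b,h)$ is strictly larger than its maximum welfare loss.

\begin{thm}\label{thm:treatment} (Winners in treatment choice)
\begin{enumerate}
\item If $H=\infty$, then for any $B$ and $\Omega$, the rule $1\{X_C>0\}$ beats every other treatment rule.
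\item If $H=0$, $B=0$ and $\Omega=\Sigma$, the rule $1\{X_E>0\}$ beats every other treatment rule.
\item If $0<H<\infty$, $B=0$ and $\Omega=\Sigma$, every treatment rule is beaten.
\end{enumerate}
\end{thm}

By Point 1, the empirical success rule \citep{manski} based on $\bh_C$ beats the one based on $\bh_{MSE}$, which reverses the ranking under squared error. This winner is unique and does not randomize, whatever $B$. In contrast, minimax regret over all rules calls for randomization when $B$ is large \citep{stoye}, and then has many solutions \citep{MQS}. In none of the three cases does the pairwise standard select a rule that uses both estimators.

\section{Proofs}

We write $\Delta_\theta$ for the unit mass at $\theta$, $\|\cdot\|$ for the supremum norm, and $C_0$ for the continuous functions vanishing at infinity. Three facts are used repeatedly.
\begin{itemize}
\item[(F1)] If $\delta_\mu=\delta_\nu$, then $m_\mu\propto m_\nu$, so $\mu\propto\nu$ by taking Fourier transforms.
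\item[(F2)] $M(\delta_\mu)<\infty$ if and only if $g_\mu$ is bounded. Indeed, $M(\delta_\mu)\leq(1+\|g_\mu\|)^2$. Conversely, $\delta_\mu'$ is the posterior variance, so $\delta_\mu$ is nondecreasing. Hence $|\delta_\mu(\theta+Z)-\theta|\geq|g_\mu(\theta)|$ with probability at least $1/2$, and $g_\mu(\theta)^2\leq2R_{\delta_\mu}(\theta)$.
\item[(F3)] Between rules with bounded risk, a relation $\delta'\succ_K\delta$ is preserved by changes of the two risk functions that are small enough in supremum norm.
\end{itemize}

The first lemma produces shrinkage rules with a prescribed, slowly varying risk.

\begin{lemma}\label{lem:slow}
Let $u:[0,\infty)\to[0,\infty)$ be bounded and Lipschitz, with $u(0)=0$ and $\liminf_{t\to\infty}u(t)>0$. Let $\mu$ have density $\exp(-\int_0^{|\theta|}u(t/a)\,dt)$. Then $\delta_\mu$ is a shrinkage rule and, as $a\to\infty$,
$$\sup_\theta\left|R_{\delta_\mu}(\theta)-1-u(|\theta|/a)^2\right|\to0.$$
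\end{lemma}

\textbf{Proof:} the density is integrable, symmetric and unimodal. Its logarithmic derivative $v(\theta)=-\sgn(\theta)u(|\theta|/a)$ is bounded by $\|u\|$ and has Lipschitz constant $O(1/a)$. Differentiating the convolution shows that $g_\mu(x)$ is the posterior mean of $v(\theta)$ given $x$, so $g_\mu$ is bounded. The posterior density of $\theta-x$ at $z$ is at most $e^{\|u\||z|}\phi(z)/E[e^{-\|u\||Z|}]$. Therefore $\|g_\mu-v\|=O(1/a)$, and $|g_\mu(\theta+Z)-v(\theta)|\leq(1+|Z|)\,O(1/a)$. It follows that, uniformly in $\theta$,
$$R_{\delta_\mu}(\theta)=E\left[(Z+g_\mu(\theta+Z))^2\right]=1+v(\theta)^2+O(1/a).$$

\medskip
The second lemma shows that changing a prior on $[-1,1]$ can move the risk in nearly any direction.

\begin{lemma}\label{lem:local}
Let $\mu$ be a finite nonzero measure with $g_\mu$ bounded.
\begin{enumerate}
\item For every finite signed measure $\nu$ on $[-1,1]$, there is $D_\nu\in C_0$, linear in $\nu$, such that
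$$\left\|R_{\delta_{\mu+\varepsilon\nu}}-R_{\delta_\mu}-\varepsilon D_\nu\right\|=O(\varepsilon^2)$$
as $\varepsilon\to0$ through values for which $\mu+\varepsilon\nu\geq0$.
\item Let $\mathcal{F}$ be the space of Lipschitz functions vanishing outside $(-1,1)$, viewed as densities of signed measures. For every $P\in C_0$,
$$\inf_{f\in\mathcal{F}}\|D_f-P\|\leq\left|\int P\,d\mu\right|\Big/\mu(\R).$$
\end{enumerate}
\end{lemma}

\textbf{Proof:} let $q=m_\nu/m_\mu$, with $m_\nu$ defined by the same formula as $m_\mu$. We have $m_\mu(x)\geq m_\mu(0)e^{-\|g_\mu\||x|}$, and $\nu$ has compact support. Hence $q$ and $q'$ are bounded and decay faster than any exponential. Since $\delta_{\mu+\varepsilon\nu}=\delta_\mu+\varepsilon q'/(1+\varepsilon q)$, Point 1 holds with
$$D_\nu(\theta)=2E\left[(Z+g_\mu(\theta+Z))\,q'(\theta+Z)\right],$$
which is in $C_0$ by dominated convergence.

By the Hahn-Banach and Riesz theorems, the infimum in Point 2 equals the supremum of $\int P\,d\lambda$ over signed measures $\lambda$ of total variation at most 1 such that $\int D_f\,d\lambda=0$ for all $f\in\mathcal{F}$. It suffices to show that any such $\lambda$ is a multiple of $\mu$.

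Let $w=g_\mu m_\lambda-m_\lambda'$, which is smooth, bounded and integrable. Its derivative is bounded too, because
$$0\leq1+g_\mu'(x)=V(\theta\mid x)\leq E\left[e^{\theta-x}+e^{x-\theta}\mid x\right]=e^{1/2}\,\frac{m_\mu(x+1)+m_\mu(x-1)}{m_\mu(x)}\leq2e^{1/2+\|g_\mu\|}.$$
With $q=m_f/m_\mu$, Fubini's theorem and an integration by parts give
$$0=\frac12\int D_f\,d\lambda=\int q'w=-\int qw'=-\int f(\theta)\left[\int\phi(x-\theta)\frac{w'(x)}{m_\mu(x)}\,dx\right]d\theta.$$
The term in brackets therefore vanishes for $\theta\in(-1,1)$. Up to the factor $e^{-\theta^2/2}$, it is the two-sided Laplace transform of $\phi w'/m_\mu$, which is finite everywhere. Hence $w'=0$, and $w=0$ as $w$ is integrable. This means that $(m_\lambda/m_\mu)'=0$, so $\lambda$ is a multiple of $\mu$.

\subsection{Proof of Theorem \ref{thm:universal}}

\subsubsection*{Proof of Point 1}

Shrinkage rules are admissible, so $L(\delta_i,\delta_k)\geq0$. The triangle inequality holds because a supremum is subadditive. Both properties pass to limits.

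Conversely, given $(\ell_{ik})$, let
$$u_i(t)=\sum_{j=1}^N\sqrt{\ell_{ij}}\,(1-|t-2j|)_++\min\{1,(t-2N-1)_+\}.$$
At each $t$, at most one term is nonzero. Let $\delta_i$ be the rule that Lemma \ref{lem:slow} associates with $u_i$, using the same $a$ for all $i$. As $a\to\infty$,
$$L(\delta_i,\delta_k)\to\sup_t\left[u_i(t)^2-u_k(t)^2\right]=\max_j(\ell_{ij}-\ell_{kj})_+=\ell_{ik}.$$
In the last equality, the upper bound is the triangle inequality, and it is attained at $j=k$.

\subsubsection*{Proof of Point 2}

For $\lambda>0$, let $\ell_{ik}$ be $\lambda$ times the residue of $i-k$ modulo $N$, taken in $\{0,\dots,N-1\}$. This matrix satisfies the conditions of Point 1. As $G(\delta',\delta)=L(\delta,\delta')$, there are shrinkage rules, indexed modulo $N$, for which all the pairs $(G(\delta_{i+1},\delta_i),L(\delta_{i+1},\delta_i))$ are arbitrarily close to $((N-1)\lambda,\lambda)$. Take $\lambda<L_0$, and then $N$ large.

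\subsubsection*{Proof of Point 3}

If $N>K+1$, the same construction gives a cycle of length $N$. Conversely, take a cycle of length $N$, and let $G_i$ and $L_i$ be the gain and loss at step $i$. Each $L_i$ is finite. Each $G_i$ is positive, since $G_i>KL_i$ and $G_i+L_i\geq0$. The changes in risk sum to zero around the cycle, so $G_i\leq\sum_{j\neq i}L_j<\infty$. Applied to the largest $G_i$, this gives $G_i<(N-1)G_i/K$, that is, $N>K+1$.

Finally, given a tournament, set $\ell_{ik}=2$ and $\ell_{ki}=3$ whenever $i$ defeats $k$, and apply Point 1.

\subsection{Proof of Theorem \ref{thm:nowinner}}

\subsubsection*{Proof of Point 1}

Under (a), the prior is proportional to $\Delta_{\theta_0}+K\pi$ for some probability $\pi$. Its Bayes risk is finite, being at most that of $\delta_C$. Since $\delta$ minimizes it, every $\delta'$ satisfies
$$R_\delta(\theta_0)-R_{\delta'}(\theta_0)\leq K\int(R_{\delta'}-R_\delta)\,d\pi\leq K\,L(\delta',\delta).$$
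So (a) and (b) are incompatible.

To show that one of them holds, let $\mathcal{P}(\theta_0)=\{\Delta_{\theta_0}+K\pi:\pi\geq0,\ \pi(\R)\leq1\}$. This set is convex and vaguely compact. On it, define
$$\mathcal{E}(\mu)=\int(\delta-\delta_\mu)^2m_\mu\,dx=\int R_\delta\,d\mu-\int R_{\delta_\mu}\,d\mu,$$
where the last integral is at most $\mu(\R)$. Vague convergence in $\mathcal{P}(\theta_0)$ implies pointwise convergence of $m_\mu$ and $m_\mu'$. It also implies that of $\delta_\mu$, as $m_\mu\geq\phi(\cdot-\theta_0)$. By Fatou's lemma, $\mathcal{E}$ is lower semicontinuous. It thus attains its minimum $e=e(\delta,\theta_0)$ at some $\mu^*$, and $e\leq\mathcal{E}(\Delta_{\theta_0})<\infty$. In particular, $\int R_\delta\,d\mu^*<\infty$.

Let $\nu$ be either $\Delta_{\theta_0}$ or $\Delta_{\theta_0}+K\Delta_\theta$ for some $\theta$. For $t\in(0,1)$, let $\delta_t$ be the Bayes rule of $(1-t)\mu^*+t\nu$. Then
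\begin{align*}
e&\leq(1-t)\int(R_\delta-R_{\delta_t})\,d\mu^*+t\int(R_\delta-R_{\delta_t})\,d\nu\\
&\leq(1-t)e+t\int(R_\delta-R_{\delta_t})\,d\nu.
\end{align*}
The first inequality holds because $\mu^*$ minimizes $\mathcal{E}$, and the second because $\delta_{\mu^*}$ is Bayes for $\mu^*$. Hence $\int(R_\delta-R_{\delta_t})\,d\nu\geq e$. As $t\to0$, $\delta_t$ converges pointwise to $\delta'=\delta_{\mu^*}$. By Fatou's lemma, $\int(R_\delta-R_{\delta'})\,d\nu\geq e$. Letting $\nu$ vary, we find that $\delta'$ has finite risk and
\begin{equation}\label{eq:dual}
R_\delta(\theta_0)-R_{\delta'}(\theta_0)\geq e(\delta,\theta_0)+K\max\{0,L(\delta',\delta)\}.
\end{equation}
The prior $\mu^*/\mu^*(\R)$ gives probability at least $1/(K+1)$ to $\theta_0$. If $e=0$, then $\delta=\delta'$ and (a) holds. If $e>0$, \eqref{eq:dual} gives (b).

\subsubsection*{Proof of Point 2}

By \eqref{eq:dual}, it suffices to show that $c=\inf_\delta\max_je(\delta,\theta_j)$ is positive. Suppose that $e_k=\max_je(\delta_k,\theta_j)\to0$ for some rules $\delta_k$. Let $\mu_{jk}\in\mathcal{P}(\theta_j)$ be the corresponding minimizers. Along a subsequence, $\mu_{jk}$ converges vaguely to some $\mu_j\in\mathcal{P}(\theta_j)$ for each $j$. Every $m_{\mu_{jk}}$ is bounded below by $\omega=\min_i\phi(\cdot-\theta_i)$, so for all $i,j$,
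$$\int(\delta_{\mu_{ik}}-\delta_{\mu_{jk}})^2\omega\,dx\leq4e_k\to0.$$
By Fatou's lemma, the rules $\delta_{\mu_j}$ coincide. By (F1), so do the priors $\mu_j/\mu_j(\R)$. This common prior gives probability at least $1/(K+1)$ to each of $J>K+1$ points, which is impossible.

\subsection{Proof of Theorem \ref{thm:chain}}

\subsubsection*{Proof of Point 1}

We first reach a rule with a large maximum risk, by moving along local cycles. We then make the maximum risk grow geometrically. The stages are joined by the implication
\begin{equation}\label{eq:jump}
M(\gamma)>(K+1)M(\gamma')\quad\Longrightarrow\quad\gamma'\succ_K\gamma,
\end{equation}
valid for any rules $\gamma,\gamma'$ because $G(\gamma',\gamma)\geq M(\gamma)-M(\gamma')$ and $L(\gamma',\gamma)\leq M(\gamma')$.

\medskip
\emph{Step 1: some Bayes rule $\delta_\mu$ with bounded risk satisfies $\delta_\mu\succ_K\delta$.} If $M(\delta)=\infty$, any shrinkage rule will do, by \eqref{eq:jump}. Otherwise, use Theorem \ref{thm:nowinner}. The rule it provides has a finite maximum loss against $\delta$, and hence a bounded risk.

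If $\delta=\delta_C$, we instead let $\mu$ have density $e^{-\kappa|\theta|}$, which gives a shrinkage rule. Then $g_\mu(x)=-\kappa E[\sgn(\theta)\mid x]$ is nonincreasing and bounded by $\kappa$. By Stein's identity,
$$R_{\delta_\mu}(\theta)-1=E\left[2g_\mu'(\theta+Z)+g_\mu(\theta+Z)^2\right]\leq\kappa^2.$$
Also, $R_{\delta_\mu}(0)-1=E[2Zg_\mu(Z)+g_\mu(Z)^2]$, and $g_\mu/\kappa\to1-2\Phi$ pointwise as $\kappa\to0$. Therefore $(1-R_{\delta_\mu}(0))/\kappa\to2E[Z(2\Phi(Z)-1)]>0$, and $\delta_\mu\succ_K\delta_C$ for small $\kappa$.

\medskip
\emph{Step 2: a path of rules, each of which lies on a cycle.} Let $\Lambda$ be the measure with density $(1-|\theta|)_+$. For $A\geq0$, let
$$\mu_A=\mu+\eta\Lambda+A\Delta_0,\qquad \gamma_A=\delta_{\mu_A}.$$
By (F2), (F3) and Lemma \ref{lem:local}, we can fix $\eta>0$ such that $\gamma_0\succ_K\delta$. Each $g_{\mu_A}$ is bounded, since it equals $g_\mu+q'/(1+q)$ with $q\geq 0$ as in the proof of that lemma. Applying the lemma at $\mu_A$ shows that $A\mapsto R_{\gamma_A}$ is continuous in supremum norm.

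Fix $A$, an integer $J>K+1$, and $\rho>0$. Choose even continuous functions $P_1,\dots,P_J$ with values in $[0,1]$, maximum 1, disjoint compact supports, and $\int P_j\,d\mu_A<\rho\mu_A(\R)$. Narrow tents at pairs of points $\pm\theta_j$ that are not atoms of $\mu_A$ have these properties. By Lemma \ref{lem:local} applied at $\mu_A$, there are $f_j\in\mathcal{F}$ with $\|D_{f_j}-P_j\|<\rho$. If $\mu$ is symmetric, we may take $f_j$ even, because replacing $f_j$ by its even part replaces $D_{f_j}$ by its even part.

Let $\bar f$ and $\bar P$ be the averages of the $f_j$ and of the $P_j$. Let $F_k=\sum_{j\leq k}(\bar f-f_j)$, so that $F_0=F_J=0$. Take $\varepsilon>0$ so small that every $\varepsilon F_k$ has Lipschitz constant at most $\eta$. Then $\eta(1-|\theta|)_++\varepsilon F_k(\theta)$ is nonnegative and unimodal around 0. Hence the measures $\mu_A+\varepsilon F_k$ define Bayes rules $\gamma_{A,k}$, which have bounded risk for small $\varepsilon$. They are shrinkage rules if $\delta_\mu$ is one. By Lemma \ref{lem:local},
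$$\left\|R_{\gamma_{A,k}}-R_{\gamma_{A,k-1}}-\varepsilon(\bar P-P_k)\right\|\leq2\rho\varepsilon+O(\varepsilon^2).$$
The function $\bar P-P_k$ has minimum $-(J-1)/J$ and maximum $1/J$, and $J-1>K$. Choosing first $\rho$ and then $\varepsilon$ small enough, we obtain a cycle $\gamma_A=\gamma_{A,0},\gamma_{A,1},\dots,\gamma_{A,J}=\gamma_A$.

\medskip
\emph{Step 3: moving along the path.} By (F3) and continuity, the first and last rules of this cycle can be replaced by $\gamma_{A'}$ and $\gamma_{A''}$, for any $A'$ and $A''$ in some neighborhood of $A$ in $[0,\infty)$. Any interval $[0,A]$ can be cut into finitely many pieces, each contained in one such neighborhood. Concatenating the chains gives a chain from $\gamma_0$ to $\gamma_A$, for every $A$.

As $A\to\infty$, $\gamma_A(x)\to0$ for every $x$. By Fatou's lemma, $\liminf_AR_{\gamma_A}(\theta)\geq\theta^2$ for every $\theta$, so $M(\gamma_A)\to\infty$. Fix $A$ with $M(\gamma_A)>(K+1)(K+3)$. We have a chain from $\delta$ to $\gamma_A$, whose length $N_0$ depends only on $\delta$ and $K$.

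\medskip
\emph{Step 4: geometric growth.} Let $r=1+1/K$, and let $\bar k$ be the smallest integer with $r^{\bar k}\geq(K+1)M(\delta')$. For $0\leq k\leq\bar k$, let $\zeta_k$ be the shrinkage rule that Lemma \ref{lem:slow} associates with
$$u_k(t)=(K+r^k)^{1/2}\min\{1,(t-k)_+\},$$
using the same $a$ for all $k$. As $a\to\infty$,
$$G(\zeta_{k+1},\zeta_k)\to K+r^k,\qquad L(\zeta_{k+1},\zeta_k)\to r^{k+1}-r^k=\frac{r^k}{K},\qquad M(\zeta_k)\to1+K+r^k.$$
For large $a$, $\zeta_0,\dots,\zeta_{\bar k}$ is therefore a chain, with $M(\zeta_0)<K+3$ and $M(\zeta_{\bar k})>(K+1)M(\delta')$. By \eqref{eq:jump}, $\zeta_0\succ_K\gamma_A$ and $\delta'\succ_K\zeta_{\bar k}$. The resulting chain from $\delta$ to $\delta'$ has length
$$N_0+\bar k+2\leq\frac{\log M(\delta')}{\log r}+N_0+3+\frac{\log(K+1)}{\log r}.$$

\subsubsection*{Proof of Point 2}

If $M(\delta_i)<\infty$ and $\delta_{i+1}\succ_K\delta_i$, then $L(\delta_{i+1},\delta_i)<G(\delta_{i+1},\delta_i)/K\leq M(\delta_i)/K$. Hence $M(\delta_{i+1})<(1+1/K)M(\delta_i)$. We conclude by induction, as $M(\delta_C)=1$.

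\subsection{Proof of Proposition \ref{prop:anchor}}

A rule is unbeaten under $\succ_K^S$ if and only if case (b) of Theorem \ref{thm:nowinner} fails at every $\theta_0\in S$. Equivalently, case (a) holds at every $\theta_0\in S$. By (F1), the prior is the same for all these points, which proves Point 1.

For Point 2, gains at 0 add up along a sequence of rules, while maximum losses satisfy the triangle inequality. This gives transitivity. The other claim is the last sentence of Point 1 of Theorem \ref{thm:nowinner}.

\subsection{Proof of Proposition \ref{prop:multi}}

After a linear transformation and a rescaling, $X\sim\mathcal{N}(\theta,I_d)$ with $\theta\in\R^d$, and the target is the first coordinate $\theta^{(1)}$. The Bayes rule of $\mu$ is $x^{(1)}+\partial_1\log m_\mu(x)$. With this change, the proof of Point 1 of Theorem \ref{thm:nowinner} applies word for word. For each $\theta\in\R^d$, an unbeaten estimator would thus be Bayes for a prior with an atom at $\theta$.

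If $\mu$ and $\nu$ have the same Bayes rule, then $m_\mu(\cdot,0,\dots,0)\propto m_\nu(\cdot,0,\dots,0)$. Reweight both priors by $\exp(-\sum_{j\geq2}(\theta^{(j)})^2/2)$ and take their first marginals. By Fourier inversion, the two resulting finite measures on $\R$ are proportional, so they have the same atoms. Each would then have an atom at every real number, which is impossible.

\subsection{Proof of Theorem \ref{thm:treatment}}

\subsubsection*{Proof of Points 1 and 2}

Suppose $H=\infty$, normalize $V(X_C)=1$, and let $y=\tau+b$. The residual from the regression of $X_E$ on $X_C$ is independent of $X_C$. Its mean $\xi$ ranges over $\R$, whatever $(\tau,b)$. Given a treatment rule $p$, let
$$u_\xi(x)=E_\xi[p(X_C,X_E)\mid X_C=x]-1\{x>0\}.$$
This function belongs to the set $\mathcal{U}$ of measurable functions with values in $[0,1]$ on $x<0$ and in $[-1,0]$ on $x>0$. For $u\in\mathcal{U}$, let
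$$k(y)=\int u(x)\phi(x-y)\,dx,\qquad G_u(y)=B|k(y)|+yk(y),\qquad L_u(y)=B|k(y)|-yk(y).$$
Given $(y,\xi)$, $\tau$ ranges over $[y-B,y+B]$. The largest gain and loss of $p$ relative to $1\{X_C>0\}$ at $(y,\xi)$ are therefore $G_{u_\xi}(y)$ and $L_{u_\xi}(y)$.

We first show that
\begin{equation}\label{eq:onedim}
\sup_yL_u(y)>\sup_yG_u(y)\quad\text{for every nonzero }u\in\mathcal{U}.
\end{equation}
The signs of $u$ imply that $k(-y)>k(y)$ for $y>0$, and that $k'(0)=\int xu(x)\phi(x)\,dx<0$. Moreover, $G_u(0)\geq0$ and
\begin{equation}\label{eq:tail}
G_u(y)\leq(|y|+B)\Phi(-|y|)\quad\text{for }|y|>B.
\end{equation}
So $G_u$ attains its maximum at some $y_0$. If this maximum is 0, \eqref{eq:onedim} follows from $L_u(1)+L_u(-1)\geq k(-1)-k(1)>0$. Otherwise $k(y_0)\neq0$. Replacing $u(x)$ by $-u(-x)$ if necessary, we may assume $k(y_0)>0$, so that $G_u(y_0)=(B+y_0)k(y_0)$. There are three cases.
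\begin{itemize}
\item If $y_0>0$, then $L_u(-y_0)=(B+y_0)k(-y_0)>G_u(y_0)$.
\item If $y_0<0$, then $L_u(y_0)=(B-y_0)k(y_0)>G_u(y_0)$.
\item If $y_0=0$, then $L_u(0)=G_u(0)$ and $L_u'(0)=Bk'(0)-k(0)<0$.
\end{itemize}
In each case, \eqref{eq:onedim} holds.

Now let $\bar G$ and $\bar L$ be the suprema of $G_{u_\xi}(y)$ and $L_{u_\xi}(y)$ over $(y,\xi)$. We must show that $\bar L>\bar G$ when $p$ differs from $1\{X_C>0\}$. In that case some $u_\xi$ is nonzero, so \eqref{eq:onedim} settles the case $\bar G=0$.

Suppose $\bar G>0$. By \eqref{eq:tail}, $\bar G$ is finite and any maximizing sequence $(y_j,\xi_j)$ has $y_j$ bounded. Along a subsequence, $y_j\to y_0$ and $u_{\xi_j}$ converges to some $u\in\mathcal{U}$ in the weak-$*$ topology of $L^\infty$. The associated functions $k$ converge pointwise and are all 1-Lipschitz. Hence $G_u(y_0)=\bar G$, so $u\neq0$, and $\sup_yL_u(y)\leq\bar L$. By \eqref{eq:onedim}, $\bar L>\bar G$. This proves Point 1.

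For Point 2, $X_E$ has mean $\tau$, and $X_C-X_E$ is independent of $X_E$, with a fixed distribution. The result follows from \eqref{eq:onedim} with $B=0$, after conditioning on $X_E$ instead of $X_C$.

\subsubsection*{Proof of Point 3}

Let $X=\Sigma^{-1/2}(X_C,X_E)'\sim\mathcal{N}(\theta,I_2)$, and view treatment rules as functions of $X$. The mean $\theta$ ranges over a closed strip $\Theta=-\Theta$, and $\tau=\tau(\theta)$ is linear. Let $\alpha(\theta)=\tau(\theta)e^{-|\theta|^2/2}$. This function is odd, vanishes at infinity, and is strictly log-concave where it is positive. It thus has a unique maximizer $\theta^*\neq0$ on $\Theta$, and its unique minimizer is $-\theta^*$.

Suppose that $p$ is unbeaten, and fix $\theta_0\in\Theta$. Let $\Psi$ be the convex set of measurable $\psi$ with bounded support such that $0\leq p+\psi\leq1$. The welfare change $W_\psi(\theta)=\tau(\theta)E_\theta[\psi(X)]$ is continuous and vanishes at infinity. As $p+\psi$ does not beat $p$, $W_\psi(\theta_0)+\inf_\Theta W_\psi\leq0$. Therefore
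$$\sup_{\psi\in\Psi}\ \min_\pi\left[W_\psi(\theta_0)+\int W_\psi\,d\pi\right]\leq0,$$
where $\pi$ ranges over the measures on $\Theta$ with mass at most 1. These form a convex, vaguely compact set, and the term in brackets is affine in each argument and continuous in $\pi$. Under these conditions, the minimax theorem of \cite{fan} allows us to exchange the supremum and the minimum. So there is a $\pi$ such that the continuous function
$$F_{\theta_0}(x)=\int\alpha(\theta)e^{\theta\cdot x}\,d(\Delta_{\theta_0}+\pi)(\theta)$$
satisfies $\int\psi(x)F_{\theta_0}(x)e^{-|x|^2/2}dx\leq0$ for all $\psi\in\Psi$. Consequently, almost everywhere,
\begin{equation}\label{eq:sign}
p=1\text{ on }\{F_{\theta_0}>0\},\qquad p=0\text{ on }\{F_{\theta_0}<0\}.
\end{equation}

By the definition of $\theta^*$, $F_{\theta^*}(0)\geq0\geq F_{-\theta^*}(0)$. By \eqref{eq:sign}, the two inequalities cannot both be strict. Equality for $\theta_0=\pm\theta^*$ forces $\pi=\Delta_{-\theta_0}$, and then $F_{\theta_0}(x)=2\alpha(\theta^*)\sinh(\theta^*\cdot x)$. Hence $p=1\{\theta^*\cdot x>0\}$ almost everywhere.

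It now follows from \eqref{eq:sign} and continuity that every $F_{\theta_0}$ vanishes on the line $\theta^*\cdot x=0$. By uniqueness of Laplace transforms, the orthogonal projection on that line of the signed measure $\alpha\,d(\Delta_{\theta_0}+\pi)$ is zero. In particular, $\alpha(\theta_0)=-\int_{\mathcal{L}}\alpha\,d\pi$, where $\mathcal{L}$ is the line through $\theta_0$ parallel to $\theta^*$. Since $\theta_0$ is arbitrary and $\pi$ has mass at most 1,
\begin{equation}\label{eq:balance}
\sup_{\mathcal{L}\cap\Theta}\alpha_+=\sup_{\mathcal{L}\cap\Theta}(-\alpha)_+
\end{equation}
for every line $\mathcal{L}$ that is parallel to $\theta^*$ and meets $\Theta$.

If $\theta^*$ is not parallel to the strip, these lines meet $\Theta$ in bounded segments, which are translates of one another. Far enough along the strip, $\tau>0$ on the whole segment, contradicting \eqref{eq:balance}. If $\theta^*$ is parallel to the strip, take for $\mathcal{L}$ the boundary line $h=H$. On it, $\alpha$ is a positive multiple of $\tau\exp(-(\tau+H)^2/(2\sigma_E^2))$. Since $H>0$, this function is larger in absolute value at $-\tau$ than at $\tau$, for every $\tau>0$. As its maximum is attained, \eqref{eq:balance} fails again. Hence every treatment rule is beaten.

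\end{document}
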